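# A SHORT PROOF OF FINITE TERMINATION FOR A PARTIALLY CHANCE-CONSTRAINED E-MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof that the algorithm of Ishii, Shiode, Nishida and Iguchi solves a linear program with one normal chance constraint in finitely many exact steps. The assumptions are theirs: nondegenerate normal data, a probability level above 1/2, a nonempty bounded feasible set and a sufficiently large starting constant. The inner search is first justified by the Cauchy–Schwarz inequality. The outer search is then justified by one convex combination. Neither search meets a basis twice, and no constraint qualification or nondegeneracy of bases is needed.

## 1. Introduction

Chance constraints originate with Charnes and Cooper [3]. They were treated through quadratic programming by Kataoka [6], van de Panne [10] and Ishii, Nishida and Nanbu [4]. For an E-model with one random inequality, Ishii, Shiode, Nishida and Iguchi [5] designed two nested searches. Their main result, Theorem 6 of [5], says that this algorithm reaches an optimal solution after finitely many iterations. The algorithm is also the subject of Chapter 2 of [9], of which we have seen only the contents list. Later methods for problems with one second-order cone [2,7] come with convergence proofs for other algorithms. We know of no earlier simplification of the proof in [5].

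This paper proves that theorem for the same algorithm, including its subroutine, without using any result of [5]. The original development compares three Kuhn–Tucker systems and studies the convexity and strict monotonicity of two value functions. It also needs the monotonicity, continuity and limiting behavior of a parametric solution, and a separate treatment of degenerate bases. Of all this we keep only the Kuhn–Tucker system of the quadratic program, which defines the bases on which the algorithm operates. Theorems 1 and 2 below, each proved in a few lines, replace the rest.

The algorithms, the sign test, the chord step and the plan of counting bases are due to [5]. Exchanging objective and constraint is the classical level-set idea; see [1]. Our proof of Theorem 2 uses the standard device of adding two variational inequalities. It yields a strict form of a betweenness property that Atamtürk and Gómez [2, Proposition 4] derived from convexity of a perspective function.

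Section 2 fixes the problem and the assumptions. Section 3 relates it to the subsidiary problem P(μ). Sections 4 and 5 treat the inner and the outer search. Section 6 gives an example, including a case that the original argument misses, and Section 7 concludes.

## 2. Problem Formulation

Let $X=\{x\in\mathbb R^n \mid A_1x\le B_1,\ x\ge0\}$, where $A_1$ has $m$ rows. The problem is

$$\mathrm P:\quad \text{Maximize } E(\mathbf c^Tx)\quad\text{subject to}\quad \mathrm{Prob}\{\mathbf a^Tx\le \mathbf b\}\ge\alpha,\quad x\in X .$$

The random data $\mathbf a,\mathbf b,\mathbf c$ have finite means $a,b,c$. The vector $\mathbf a$ is normal with positive definite covariance matrix $W$. The scalar $\mathbf b$ is normal with standard deviation $\sigma>0$ and is independent of $\mathbf a$. (Positivity of $\sigma$ is implicit in [5], where strict convexity depends on it.) We take $1/2<\alpha<1$, so that the standard normal quantile $K$ of order $\alpha$ is positive. Put

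$$\rho(x)=(\sigma^2+x^TWx)^{1/2},\qquad f(x)=a^Tx+K\rho(x).$$

Since $\mathbf a^Tx-\mathbf b$ is normal with mean $a^Tx-b$ and standard deviation $\rho(x)$, problem P is the same as

$$\mathrm P':\quad \text{Maximize } c^Tx\quad\text{subject to}\quad x\in S=\{x\in X\mid f(x)\le b\}.$$

As in [5], $S$ is assumed nonempty and bounded. Thus P′ has an optimal solution $x^*$, whose value we call $\mu^*$.

The number $\rho(x)$ is the length of the vector $(\sigma,W^{1/2}x)$, and different $x$ give nonproportional vectors. Hence $f$ is strictly convex by the triangle inequality, and the Cauchy–Schwarz inequality gives

$$\sigma^2+x^TWy<\rho(x)\rho(y)\qquad(x\ne y).\tag{2.1}$$

The algorithm starts from $\tilde\mu=\max\{c^Tx\mid x\in X\}$. If this linear program is unbounded, [5] leaves the start undefined. In that case we add to $X$ a constraint $c^Tx\le M_0$ with $M_0\ge\mu^*$, counted among the $m$ rows. This does not change $S$.

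## 3. Subsidiary Problem P(μ)

For $\mu\le\tilde\mu$, consider

$$\mathrm P(\mu):\quad\text{Minimize } f(x)\quad\text{subject to}\quad x\in X(\mu)=\{x\in X\mid c^Tx\ge\mu\}.$$

**Property 1.** Each P(μ) has a unique optimal solution $x(\mu)$, and these solutions form a bounded set.

**Proof:** A point $\tilde x\in X(\tilde\mu)$ is feasible for every P(μ), so all the minimizations can be confined to $C=\{x\in X\mid f(x)\le f(\tilde x)\}$. If a closed proper convex function has one nonempty bounded lower level set, then all its lower level sets are bounded [8, Corollary 8.7.1]. Applied to $f$ on $X$, with the level set $S$, this shows that $C$ is compact. Uniqueness follows from strict convexity. □

Write $z(\mu)=f(x(\mu))$ and $R(\mu)=\rho(x(\mu))$. The "sufficiently large" constant $M$ of [5] may be any number such that

$$-M\le\mu^*\qquad\text{and}\qquad R(\mu)\le M\ \text{ for all }\mu\le\tilde\mu .$$

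**Theorem 1.** Let $\mu,\bar\mu\le\tilde\mu$.

(i) $z(\mu)\le b$ if and only if $\mu\le\mu^*$.

(ii) If $z(\mu)=b$, then $x(\mu)$ is optimal for P′.

(iii) If $z(\mu)<b<z(\bar\mu)$, then the chord point

$$\nu(\mu,\bar\mu)=(1-t)\mu+t\bar\mu,\qquad t=\frac{b-z(\mu)}{z(\bar\mu)-z(\mu)},\tag{3.1}$$

satisfies $\mu<\nu(\mu,\bar\mu)\le\mu^*$.

**Proof:** (i) Both statements say that $S$ meets $X(\mu)$.

(ii) By (i), $x^*\in X(\mu)$. Since $f(x^*)\le b=z(\mu)$, uniqueness gives $x^*=x(\mu)$.

(iii) We have $0<t<1$, and $\mu<\bar\mu$ by (i). So $\nu>\mu$. The point $w=(1-t)x(\mu)+t\,x(\bar\mu)$ lies in $X(\nu)$, and $f(w)\le(1-t)z(\mu)+t\,z(\bar\mu)=b$. So $w\in S$ and $\nu\le\mu^*$. □

## 4. Algorithm 1 for P(μ)

For $R\ge\sigma$ and $\mu\le\tilde\mu$, let $x^R(\mu)$ be the optimal solution of the strictly convex quadratic program

$$\mathrm P^R(\mu):\quad\text{Minimize } R\,a^Tx+\tfrac12K\rho(x)^2\quad\text{subject to}\quad x\in X(\mu).$$

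**Theorem 2.** The numbers $\rho(x^R(\mu))-R$ and $R(\mu)-R$ are both positive, both negative or both zero. In the last case $x^R(\mu)=x(\mu)$.

**Proof:** Put $x=x^R(\mu)$, $y=x(\mu)$, $r=\rho(x)$, $s=\rho(y)$ and $p=\sigma^2+x^TWy$. If $x=y$ there is nothing to prove, so let $x\neq y$.

The two problems have the same convex feasible set. Each objective therefore has a nonnegative derivative at its own minimizer in the direction of the other minimizer:

$$R\,a^T(y-x)+K(p-r^2)\ge0,\qquad s\,a^T(x-y)+K(p-s^2)\ge0 .$$

Add $s$ times the first inequality to $R$ times the second. The terms in $a$ cancel, and $p<rs$ by (2.1). Hence

$$0\le s(p-r^2)+R(p-s^2)<s(rs-r^2)+R(rs-s^2)=s\,(r-R)(s-r).$$

Thus $r-R$ and $s-r$ are nonzero and of one sign. Their sum $s-R$ has that sign too. □

The algorithms work with bases, which we now describe. Write $X(\mu)=\{x\mid Gx\le h(\mu)\}$, where $G$ has $m+n+1$ rows and $h$ is affine in $\mu$. A *basis* $B$ is a set of indices, possibly empty, of linearly independent rows of $G$. These sets correspond to the complementary basic matrices of [5]. Let $N\le2^{m+n+1}$ be their number.

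Because $W$ is positive definite and $G_B$ has full row rank, the system

$$KWx+G_B^Tu=-Ra,\qquad G_Bx=h_B(\mu)$$

has a unique solution $x_B(R,\mu)$, $u_B(R,\mu)$, which is affine in $(R,\mu)$. So

$$\Pi_B=\{(R,\mu)\mid R\ge\sigma,\ \ Gx_B(R,\mu)\le h(\mu),\ \ u_B(R,\mu)\ge0\}$$

is a closed convex polyhedron in the plane.

By the Kuhn–Tucker theorem for linear constraints, a feasible point minimizes a differentiable convex function exactly when the negative gradient there is a nonnegative combination of active rows. By Carathéodory's theorem these rows can be taken linearly independent. Consequently $x_B(R,\mu)=x^R(\mu)$ on $\Pi_B$, and every pair with $R\ge\sigma$, $\mu\le\tilde\mu$ lies in some $\Pi_B$. To *solve* $\mathrm P^R(\mu)$ is to find such a $B$. This is a finite computation, and any choice of $B$ is allowed.

Put $Q_B(R,\mu)=\rho(x_B(R,\mu))^2-R^2$, a polynomial of degree at most two. The following is Algorithm 1 of [5], with its three exits (a root at either end of the interval, or inside it) written as one.

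**[Algorithm 1]**

*Step 1:* Put $R_\ell\leftarrow\sigma$ and $R_u\leftarrow M$, and choose any $R\ge\sigma$.

*Step 2:* Solve $\mathrm P^R(\mu)$, obtaining $B$. Let $L\le U\le\infty$ be the ends of the closed interval $J_B=\{R'\mid(R',\mu)\in\Pi_B\}$.

*Step 3:* If $Q_B(L,\mu)<0$, put $R_u\leftarrow L$. If $U<\infty$ and $Q_B(U,\mu)>0$, put $R_\ell\leftarrow U$. In either case put $R\leftarrow(R_\ell+R_u)/2$ and go to Step 2.

*Step 4:* Otherwise find the root $\beta\in J_B$ of $Q_B(\cdot,\mu)$, and stop with $B$ and $x_B(\beta,\mu)$.

**Theorem 3.** For every $\mu\le\tilde\mu$, Algorithm 1 stops after solving at most $N$ quadratic programs. It returns $x(\mu)$ and a basis $B$ with $(R(\mu),\mu)\in\Pi_B$.

**Proof:** (Finiteness) By Theorem 2, the two tests in Step 3 mean $R(\mu)<L$ and $R(\mu)>U$. So after each update $R_\ell\le R(\mu)\le R_u$, and the open interval $(R_\ell,R_u)$ is nonempty and disjoint from $J_B$. From the second update on, this interval can only shrink, because the current $J_B$ contains its midpoint. Hence no later trial value lies in an earlier $J_B$, and no basis occurs twice.

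(Validity) When both tests fail, $R(\mu)\in J_B$. By Theorem 2 it is the only root in $J_B$, and $x_B(R(\mu),\mu)=x(\mu)$. □

## 5. Main Algorithm for P′

For a basis $B$, define

$$I(B)=\{\mu\le\tilde\mu\mid (R(\mu),\mu)\in\Pi_B\},$$

$$\bar\mu_B=\sup I(B),\qquad \mu'_B=\sup\{\mu\in I(B)\mid z(\mu)\le b\}.$$

We do not assume that $I(B)$ is an interval.

**Property 2.** If $I(B)$ contains a number $\mu\le\mu^*$, then both suprema are attained, and $\mu'_B$ is the largest element of $I(B)$ not exceeding $\mu^*$.

**Proof:** By Theorem 2, $I(B)$ is the projection on the $\mu$-axis of the closed set

$$\Gamma_B=\{(R,\mu)\in\Pi_B\mid Q_B(R,\mu)=0\}.$$

On this set $R=R(\mu)$ stays in the compact interval $[\sigma,M]$, so $I(B)$ is closed. It is also bounded above by $\tilde\mu$. Now apply Theorem 1(i). □

On $\Gamma_B$ we have $x(\mu)=x_B(R,\mu)$ and $z(\mu)=a^Tx_B(R,\mu)+KR$, both affine in $(R,\mu)$. Everything asked about $I(B)$ below is therefore an elementary calculation in the plane, with one equation of degree at most two and finitely many linear conditions. As in [5], such calculations are performed exactly.

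**[Algorithm 2]** Each P(μ) is solved by Algorithm 1.

*Step 0:* Solve $\mathrm P(\tilde\mu)$. If $z(\tilde\mu)\le b$, stop with $x(\tilde\mu)$. Otherwise put $\bar\mu\leftarrow\tilde\mu$, $\underline R\leftarrow\sigma$ and $\mu_c\leftarrow-M$.

*Step 1:* Solve $\mathrm P(\mu_c)$, obtaining $B$. If $z(\mu)=b$ for some $\mu\in I(B)$, stop with $x(\mu)$. Otherwise go to Step 2 if $z(\bar\mu_B)>b$, and to Step 3 if not.

*Step 2:* If $\bar\mu\le\bar\mu_B$ and $R(\mu'_B)>\underline R$, put $\underline R\leftarrow R(\mu'_B)$ and go to Step 3. Otherwise put $\bar\mu\leftarrow\min\{\bar\mu,\bar\mu_B\}$, then $\mu_c\leftarrow\nu(\mu'_B,\bar\mu)$, and go to Step 1.

*Step 3:* Compute $\omega=\max\{c^Tx\mid x\in X,\ a^Tx\le b-KR(\mu'_B)\}$ and solve $\mathrm P(\omega)$. If $z(\omega)=b$, stop with $x(\omega)$. If $z(\omega)<b$ and $\omega>\nu(\mu'_B,\bar\mu)$, put $\mu_c\leftarrow\omega$; otherwise put $\mu_c\leftarrow\nu(\mu'_B,\bar\mu)$. Go to Step 1.

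**Remark 1.** This is Algorithm 2 of [5]. There the tests of Step 1 are written as "$\mu^*\in I(B)$" and "$\bar\mu_B>\mu^*$". We state the first as the footnote to its Theorem 6 carries it out, and the second in the equivalent form given by Theorem 1(i).

We have also corrected evident misprints. The variable initialized to $\tilde\mu$ is $\bar\mu$, and the condition defining $\mu'_B$ is $z(\mu)\le b$. Some printed occurrences of the chord formula have $\bar\mu z(\bar\mu)$ in place of $\bar\mu z(\mu'_B)$. The other occurrences, including the one in the worked example of [5], agree with (3.1).

**Theorem 4** (Theorem 6 of [5]). Under the assumptions of Section 2, and with $M$ as in Section 3, Algorithm 2 stops with an optimal solution of P′. It executes Step 1 at most $N$ times and solves at most $N(2N+1)$ quadratic programs.

**Proof:** (Finiteness) We show that on every entry to Step 1,

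$$\mu_c\le\mu^*\qquad\text{and}\qquad z(\bar\mu)>b.\tag{5.1}$$

This holds at the first entry. The second inequality persists because $\bar\mu$ is replaced only by a value at which $z>b$.

Suppose that (5.1) holds and Step 1 does not stop. Theorem 3 gives $\mu_c\in I(B)$. By Property 2, $\mu'_B\in I(B)$ and $\mu_c\le\mu'_B\le\mu^*$. Since Step 1 did not stop, $z(\mu'_B)<b$. The remaining steps are well defined: the chord point exists, and the linear program of Step 3 has the feasible point $x(\mu'_B)$ and a value at most $\tilde\mu$.

The next trial value $\mu_c^+$, if there is one, is either $\nu(\mu'_B,\bar\mu)$ or a larger number at which $z<b$. In both cases Theorem 1(iii) and (i) give

$$\mu_c\le\mu'_B<\mu_c^+\le\mu^*.\tag{5.2}$$

So (5.1) persists, and all later trial values lie in $(\mu'_B,\mu^*]$. This interval misses $I(B)$ by Property 2. Hence Step 1 never obtains $B$ again, and it is executed at most $N$ times.

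Algorithm 1 is called once in Step 0 and at most twice for each execution of Step 1. Theorem 3 now gives the bound on the number of quadratic programs.

(Validity) A point returned by Step 0 lies in $S$ and maximizes $c^Tx$ over $X\supseteq S$. Any other returned point is optimal by Theorem 1(ii). □

## 6. An Example

Take $n=1$, $X=[0,15/2]$, $a=-3/5$, $c=K=W=1$ and $\sigma=4$. Then

$$f(x)=-\tfrac35x+\sqrt{16+x^2}$$

has its minimum $16/5$ at $x=3$. Thus $x(\mu)=\max\{3,\mu\}$, $\tilde\mu=15/2$ and $z(\tilde\mu)=4$. In both cases below Step 0 does not stop, and the first basis obtained in Step 1 is $B=\emptyset$, with $I(\emptyset)=(-\infty,3]$.

(Case a) Let $b=52/15$. Then $\mu'_B=\bar\mu_B=3$. Step 3 rejects $\omega=15/2$ and sets $\mu_c=\nu(3,15/2)=9/2$. The next basis consists of the row $x\ge\mu$, and $I(B)=[3,15/2]$. This interval contains the root $16/3$ of $z(\mu)=b$, so the algorithm stops with $x^*=16/3$.

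(Case b) Let $b=16/5$. Then $S=\{3\}$, which is nonempty and bounded. Since $f'(3)=0$ and no constraint of $X$ is active, P′ has no Kuhn–Tucker multipliers. The proof of Theorem 1 in [5] constructs such multipliers by dividing by a number that is zero here. Moreover $z(\mu)=b$ for every $\mu\le3$, contrary to the uniqueness asserted in Property 3 of [5]. The present proof applies unchanged, and the first execution of Step 1 returns $x^*=3$.

## 7. Conclusion

The theorem of [5] rests on two short facts. The inequality $(r-R)(s-r)>0$ tells the inner search on which side its target lies. A convex combination shows that the outer search moves past its current basis without passing $\mu^*$.

By (5.2), the linear program of Step 3 is only an acceleration. Any rule that picks the next trial value in $(\mu'_B,\mu^*]$ gives the same bound on the executions of Step 1. This bound counts bases and may be exponential in $m+n$; we do not claim a polynomial one.
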